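# The Capacity of Adaptive Streaming Codes over Multi-hop Relay Networks: A Harmonic Law up to a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source streams messages to a destination through a chain of relays, and each message is due within $T$ time slots. Link $j$ erases at most $N_j$ packets, either in total or in every window of $T+1$ slots. The relays may adapt to the erasures they observe. Let $K=T+1-\sum_jN_j\ge1$ and $N=\max_jN_j\ge1$. For any number of hops and all such parameters, we show that the inverse capacity $1/C$ is within an additive constant 2 of an explicit harmonic sum, and we determine the redundancy $1/C-1$ within a factor of 7. On some networks $1/C=\ln N+O(1)$, whereas the known multi-hop scheme needs $N+1$. Next, for fixed $K$ and $N$, we find the exact limit of the capacity for chains that begin with a growing run of links with $1\le N_j\le N'$, provided that $N$ is large enough ($N\ge Ke^{N'+1}$ suffices). Finally, under the total-erasure constraint, we show that the network $(T,N_1,N_2)=(3,1,2)$ has capacity $0.46068\ldots$. This number is a cubic irrational, so no code attains it.

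## I. Introduction

Interactive applications cannot wait for retransmissions, so they protect their packets with codes that meet a decoding deadline. The limits of such streaming codes on a single link are well understood [5]–[7]. A real path consists of many links of unequal quality, and its intermediate nodes can re-encode. The basic question is what rate such a path can sustain.

Fong et al. [2] answered it for one relay that ignores the erasure pattern. Domanovitz, Khisti, Tan, Zhu and Apostolopoulos [1] considered any number of relays and let them react to erasures. Their scheme approaches the rate $K/(K+N)$, and they gave a matching upper bound. Facenda et al. [3] later showed that an adaptive relay can exceed this value in a three-node network; see also [4]. Their own upper bound is an optimization over erasure patterns, evaluated heuristically, and they left the gap open. Other work treats fixed relay maps under bursts [13], [14], or random erasures [15]. We know of no earlier characterization of the adaptive multi-hop capacity for general parameters, even up to a constant factor.

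This paper gives one. Its message is that a message can be very late only if almost every upstream erasure delays it, and few messages can be that unlucky together. A relay therefore needs a large share of its packet for a few messages, and harmonically decreasing shares for the rest. We show that this harmonic cost is also necessary. We then obtain exact results for long chains and for one short chain.

We use several earlier ideas. Forwarding labelled MDS symbols before decoding comes from [1]. Giving each message its own code appears in [7], and varying its rate with the observed erasures comes from [3]. Our first converse uses the multilevel diversity argument of [9]. The water-filling procedure, and its optimality for nested deadlines on one link, are due to Tekin et al. [8]. A similar harmonic allocation is known in video broadcasting [12].

Sections I-A to I-D give the model, the known results, our results and an example. Section II proves the upper bounds on the rate, and Section III presents the coding scheme. Section IV treats long chains, and Section V the network with irrational capacity. Section VI compares the two erasure models.

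### A. Network Model

The nodes are the source $r_0$, the relays $r_1,\dots,r_L$ and the destination $r_{L+1}$. Link $j$ joins $r_{j-1}$ to $r_j$. In slot $i\ge0$ the source obtains a message $\mathbf s_i\in\mathbb F^k$. In every slot, each link carries a packet in $\mathbb F^n$, which is delivered or erased. As in [1], there is no propagation or processing delay.

We write $[a,b]$ for an interval of integers, $z_+=\max\{z,0\}$, and
$$S_j=\sum_{l=1}^jN_l,\qquad N=\max_jN_j,\qquad K=T+1-S_{L+1}.$$
No positive rate is possible if $K\le0$ [1]. We assume throughout that $K\ge1$ and $N\ge1$.

### B. Standard Definitions and Known Results

**Definition 1.** In a *streaming code*, the source packet in slot $t$ is a function of $\mathbf s_0,\dots,\mathbf s_t$. A relay's packet in slot $t$ is a function of everything it has received through slot $t$, including erasure symbols. The destination outputs an estimate of $\mathbf s_i$ in slot $i+T$. The rate is $k/n$.

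**Definition 2.** In the *total-erasure model*, link $j$ erases at most $N_j$ packets altogether. In the *sliding window model*, it erases at most $N_j$ of any $T+1$ consecutive packets. The respective capacities $C$ and $C^{\rm sw}$ are the suprema, over all finite fields and packet sizes, of the rates of codes that always decode correctly.

Clearly $C^{\rm sw}\le C$. The scheme of [1] gives
$$1/C^{\rm sw}\le1+N/K. \tag{1}$$
The converse in [1] shows that (1) is tight when $N_1=N$. For the later links, that argument treats a relay's packets as one fixed function of the messages. It does not cover adaptive relays, because the upstream pattern that delays $\mathbf s_i$ depends on $i$ and changes what the relay sends.

### C. Main Results

Define
$$\Lambda_j=\sum_{v=0}^{N_j}\frac1{K+\min\{v,S_{j-1}\}},\qquad \Lambda=\max_{1\le j\le L+1}\Lambda_j .$$

**Theorem 1.** For every network,
$$\max\Big\{\Lambda,\;1+\frac N{2K+2N-1}\Big\}\le\frac1C\le\frac1{C^{\rm sw}}\le\min\Big\{\Lambda+2-\frac1K,\;1+\frac NK\Big\}. \tag{2}$$

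The additive gap is informative at low rates: $C\Lambda\to1$ along any sequence of networks with $C\to0$. At high rates, (2) shows that adaptation reduces the redundancy in (1) by a factor of at most $2+2N/K$, however long the chain is.

**Corollary 1.** Let $\rho=\min\{N/K,\Lambda+1\}$. Both $1/C-1$ and $1/C^{\rm sw}-1$ lie between $\rho/7$ and $\rho$.

*Proof.* The upper bound is in (2). If $\Lambda\ge4/3$, then $\Lambda-1\ge(\Lambda+1)/7\ge\rho/7$. Otherwise $\rho<7/3$, and $N/(2K+2N)\ge\rho/(2+2\rho)\ge\rho/7$. ∎

For example, take $N_j=2^{j-1}$ and $K=1$. Then $\Lambda=\sum_{v=1}^N1/v+1/N$, so $1/C=\ln N+O(1)$, while (1) gives $N+1$. This gain needs many hops: with one relay and $K=1$, we always have $\Lambda\ge\sqrt{N+1}$.

Our second result uses the following procedure [8].

**Definition 3.** *Water-filling at level $\beta$* starts with residuals $c_u=\beta$ for all $u\ge1$ and performs steps $m=K,K+1,\dots$. Step $m$ fails if $c_1+\dots+c_m<1$. Otherwise, let $w_m$ be the least $w$ with $\sum_{u\le m}\min\{c_u,w\}=1$. For $u\in[1,m+N]$, put $a_{m,u}=\min\{c_u,w_m\}$ and subtract it from $c_u$. Let $\nu(K,N)$ be the infimum of the rational $\beta>0$ for which no step fails.

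The residuals stay nondecreasing in $u$, and $w_m\le c_m$ at the start of step $m$. Hence $a_{m,u}$ is nondecreasing in $u$ and equals $w_m$ for $u\in[m,m+N]$. The Appendix shows that
$$\ln(1+N/K)\le\nu(K,N)\le2+\ln(1+N/K), \tag{3}$$
$$\nu(K,N)\ge1+\frac N{2K+2N-1},\qquad\text{and}\qquad \nu(K,N)\le1+\frac N{2K-N}\ \text{ if }N\le K. \tag{4}$$

**Theorem 2.**

(a) Every network satisfies $1/C\ge\nu(K,N)$.

(b) For all $K,N$ and $\epsilon>0$ there is an $S^*$ with the following property. Take a network with these $K$ and $N$, an index $p$ with $S_p\ge S^*$, and $k_0\in[1,K]$. Let $\mu$ be the right-hand side of (2) for the first $p$ links alone, with $k_0$ in place of $K$. Then
$$1/C^{\rm sw}\le\max\{\mu,\ \nu(K-k_0+1,N)\}+\epsilon .$$

**Corollary 2.** Fix $K$ and $1\le N'\le N$. Consider networks with these $K$ and $N$ that begin with a run of links with $N_j\le N'$, and let the total budget of this run tend to infinity.

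1. If $\nu(K,N)\ge N'+1$, in particular if $N\ge Ke^{N'+1}$, then $C$ and $C^{\rm sw}$ converge to $1/\nu(K,N)$.
2. If $K=1$ and $N_1=N'$, they converge to $\min\{1/(N_1+1),\,1/\nu(1,N)\}$.
3. In both models, all limit points of the redundancy lie between $(1-o(1))\frac N{2K}$ and $(1+o(1))\frac{N+2N'}{2K}$, where $o(1)\to0$ as $K\to\infty$ with $N,N'$ fixed.

*Proof.* Here $\mu\le1+N'/k_0$. For the first two claims take $k_0=1$, and note that $\Lambda_1=N_1+1$ when $K=1$. For the third take $k_0=\lceil2KN'/(N+2N')\rceil$ and use (4). ∎

The last result shows that no rational expression can give the exact capacity in general.

**Theorem 3.** Let $x=0.543689\ldots$ be the real root of $x+x^2+x^3=1$. In the total-erasure model, the three-node network with $(T,N_1,N_2)=(3,1,2)$ has
$$C=\frac{19-2x-7x^2}{41-4x-15x^2}=0.46068\ldots$$
This number is irrational, so no streaming code attains it.

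For this network, the rate of [1], [2] is $1/3$ and that of [3] is $2/5$.

### D. Motivating Example

Let $(N_1,N_2,N_3)=(1,2,4)$ and $T=7$, so $K=1$. The scheme of [1] repeats each message five times on the last link and has rate $1/5$.

Instead, let each relay spread a message over as many slots as its deadline permits. Suppose link 1 erases slot 0 and link 2 erases slots 1 and 2. Then $r_2$ first hears of $\mathbf s_0,\dots,\mathbf s_3$ in slot 3. These messages have 5, 6, 7 and 8 slots left, of which four may be erased. The table shows what $r_2$ sends, in units of one message.

| Slot | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\mathbf s_0$ | 1 | 1 | 1 | 1 | 1 |
| $\mathbf s_1$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $\mathbf s_2$ | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| $\mathbf s_3,\dots,\mathbf s_7$ together | 1/4 | 2/4 | 3/4 | 4/4 | 5/4 |

The largest column sum is $37/12$. Section III shows that no pattern is worse. Since $\Lambda=7/3$, we get $12/37\le C^{\rm sw}\le C\le3/7$.

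## II. Proof of the Upper Bounds

Fix a code that is correct in the total-erasure model, and let the messages be independent and uniform. We measure entropy in units of $k\log|\mathbb F|$. A message then has entropy 1, and a packet has entropy at most $\beta=n/k$.

Fix a link $j$. Let each link $l<j$ erase exactly the slots $[S_{l-1},S_l-1]$. For $u\ge1$, let $Y_u$ be the packet then sent on link $j$ in slot $S_{j-1}+u-1$. This upstream pattern stays fixed throughout the section.

**Lemma 1.** The packet $Y_u$ is a function of $\mathbf s_0,\dots,\mathbf s_{S_{j-1}+u-1}$. Any $K+i$ of the packets $Y_1,\dots,Y_{K+i+N_j}$ determine $\mathbf s_i$.

*Proof.* The first claim is causality. By induction on $l<j$, nothing that $r_l$ receives before slot $S_l$ depends on the messages. So the packets that precede $Y_1$ are constants.

The packet $Y_{K+i+N_j}$ is sent in slot $d=i+K-1+S_j$. Let link $j$ erase the $N_j$ packets that were not chosen. Let each link $l>j$ erase $[d+S_{l-1}-S_j+1,\ d+S_l-S_j]$. By induction, what $r_l$ receives through slot $d+S_l-S_j$ is a function of what $r_j$ receives through slot $d$. For $l=L+1$ this is slot $i+T$, in which $\mathbf s_i$ is decoded. ∎

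**Lemma 2.** $\beta\ge\Lambda_j$.

*Proof.* Let $\sigma=\min\{S_{j-1},N_j\}$ and $J=[N_j-\sigma+1,\ N_j+K]$, so $|J|=K+\sigma$. Put $b_i=K+\min\{i,\sigma\}$.

We claim that for $i\in[0,N_j]$, any $b_i$ packets indexed by $J$, together with $\mathbf s_0,\dots,\mathbf s_{i-1}$, determine $\mathbf s_i$. For $i\le\sigma$ this is Lemma 1. For $i>\sigma$ we have $\sigma=S_{j-1}$. The earlier messages then determine $Y_1,\dots,Y_{i-\sigma}$, whose indices lie outside $J$. This gives $K+i$ packets in all, and Lemma 1 applies again.

Let $g_i(b)$ be the average of $H(Y_A\mid\mathbf s_0,\dots,\mathbf s_{i-1})/b$ over the $b$-subsets $A$ of $J$. Han's inequality [10] states that $g_i(b)$ is nonincreasing in $b$. With the claim, this gives
$$g_i(b_i)=\frac1{b_i}+g_{i+1}(b_i)\ge\frac1{b_i}+g_{i+1}(b_{i+1}).$$
Summing over $i\in[0,N_j]$ gives $\beta\ge g_0(b_0)\ge\Lambda_j$. ∎

*Proof of Theorem 2(a).* Choose $j$ with $N_j=N$. Lemma 1 reduces the problem to the nested one of [8]; we include a short proof that water-filling at level $\beta$ succeeds.

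Put $G_m(A)=H(Y_A\mid\mathbf s_0,\dots,\mathbf s_{m-K})$ and $c(A)=\sum_{u\in A}c_u$. We show by induction that step $m$ succeeds and that afterwards
$$G_m(B)\le c(B)\quad\text{for every finite }B\text{ with }|B\cap[1,m+N]|\ge m. \tag{5}$$
For $m=K-1$, before any step, this is subadditivity.

Let $c$ and $c'$ be the residuals before and after step $m$. An $m$-subset $A$ of $[1,m+N]$ determines $\mathbf s_{m-K}$ and has at least $m-1$ elements in $[1,m-1+N]$. Therefore
$$1+G_m(A)=G_{m-1}(A)\le c(A).$$
Taking $A=[1,m]$ shows that the step succeeds.

Let $P=\{u:c_u<w_m\}$. Then $P\subseteq[1,m-1]$ and $c'$ vanishes on $P$. If $A\supseteq P$, the step removes exactly 1 from $c(A)$, so $G_m(A)\le c'(A)$.

Given $B$ as in (5), let $B'=(B\cap[1,m+N])\cup P$. Let $A$ consist of $P$ and a uniformly random $(m-|P|)$-subset of $B'\setminus P$. Every element of $B'$ lies in $A$ with probability at least $\theta=(m-|P|)/|B'\setminus P|>0$. Shearer's inequality [11] gives the first step in
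$$\theta\,G_m(B')\le\mathbb E\,G_m(A)\le\mathbb E\,c'(A)=\theta\,c'(B').$$
Each element $u>m+N$ of $B$ adds at most $\beta=c'_u$ to the entropy. This proves (5). Hence $\beta\ge\nu(K,N)$. ∎

## III. Deadline-Paced Symbol-wise Forwarding

We describe codes by the amounts they send. A *schedule* tells each node, in slot $t$, what *mass* in the real interval from 0 to 1 to send of each $\mathbf s_i$ with $i\in[t-T,t]$. It obeys three rules.

- The masses come from a finite set of rationals, and may carry labels from a finite set.
- A node's decisions depend only on the masses and labels it has received. The source receives mass 1 of $\mathbf s_i$ in slot $i$.
- Until a node has received total mass 1 of a message, it sends in total no more than it has received.

The *load* of a link is the largest total mass it ever carries in one slot.

**Lemma 3.** Suppose that in the sliding window model all loads are at most $\beta$, and the destination always receives mass at least 1 of $\mathbf s_i$ by slot $i+T$. Then $1/C^{\rm sw}\le\beta$. If each message is cut into $Q$ equal parts with separate schedules, it suffices that the $Q$ loads on each link average to at most $\beta$.

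*Proof.* Let $g$ be a common denominator of the masses. View a message as $g$ symbols in $\mathbb F^h$, and extend it coordinatewise by a Reed–Solomon code of length $g(T+1)$. To send mass $a$, a node sends $ag$ coded symbols that it has not sent before. It uses stored symbols until it holds $g$ of them, and after that it can compute all symbols.

Each symbol is tagged with its message's age, its position and its label. The tags do not grow with $h$. Thus $k=gh$ and $n\le\beta gh+O(1)$. Let $h\to\infty$. For $Q$ parts, concatenate the $Q$ packets. ∎

**The schedule.** Fix an integer cap $c\ge0$ and put $\sigma_j=\min\{S_{j-1},c\}$. Consider one message $\mathbf s_i$. Its *local deadline* at $r_j$ is $d_j=i+K-1+S_j$, so $d_{L+1}=i+T$. Let $R_j(t)$ be the mass that $r_j$ still lacks at the start of slot $t$, truncated below at 0.

On link $j$, write $d=d_{j-1}$. Node $r_{j-1}$ acts as follows.

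1. It sends nothing before slot $t_0=d+1-K-\sigma_j$. Note that $t_0\ge i$.
2. For $t\in[t_0,d]$, let $U(t)$ be 1 minus the mass it sent before slot $t$. In slot $t$ it sends
$$\min\Big\{\frac{U(t)}{d+1-t},\ U(t)-R_{j-1}(t+1)\Big\}.$$
That is, it spreads the remainder evenly over the remaining slots, as far as its stock allows.
3. In each of the slots $d+1,\dots,d+N_j$ it sends $w$, the largest mass used in step 2.

The masses of $\mathbf s_i$ depend only on the erasures in $[i,i+T]$, in the same way for every $i$. So they form a finite set of rationals.

Say that an erasure on link $l$ *hits* $\mathbf s_i$ if it occurs in slot $i$ or later, and before the $(K+S_{l-1})$-th unerased slot of that link counted from $i$. Let $e_l$ be the number of such erasures. The interval $[i,d_l]$ has $K+S_l\le T+1$ slots, so $e_l\le N_l$. The unerased slot in question is $d_{l-1}+e_l$. Define
$$m_j=K+\min\Big\{c,\ S_j-\sum_{l\le j}e_l\Big\}.$$
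The next lemma shows that, up to the cap, every erasure that misses a message buys it one more slot on all later links.

**Lemma 4.** For $0\le j\le L+1$,
$$R_j(t)\le\frac{d_j+1-t}{m_j}\qquad\text{for }t\in[i,d_j+1]. \tag{6}$$
For $j\ge1$, link $j$ never carries more than $1/m_{j-1}$ of $\mathbf s_i$ in one slot.

*Proof.* For $j=0$ we have $m_0=K$, $R_0(i)=1$ and $R_0(t)=0$ for $t>i$, so (6) holds.

Assume (6) for $j-1$, and write $d=d_{j-1}$, $m=m_{j-1}$ and $e=e_j$. Since $m\le K+\sigma_j$, the bound $U(t)\le(d+1-t)/m$ holds for $t\le t_0$, where $U(t)=1$. Step 2 gives
$$U(t+1)=\max\Big\{U(t)\frac{d-t}{d+1-t},\ R_{j-1}(t+1)\Big\},$$
so the bound persists through $t=d+1$. Hence $U(d+1)=0$ and $w\le1/m$.

Put $z=d+e+1-t$. For $t\le d+e+1$, at most $e$ slots of $[i,t-1]$ are erased, and each loses mass at most $w$.

- If $t\le d+1$, then $R_j(t)\le U(t)+ew\le z/m$.
- If $d+1<t\le d+e+1$, the mass sent is $1+(t-d-1)w$, so $R_j(t)\le zw\le z/m$.
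- For larger $t$, we have $R_j(t)=0$.

Let $g=N_j-e\ge0$. Then $z+g=d_j+1-t\ge0$, and
$$R_j(t)\le\min\Big\{1,\frac{z_+}m\Big\}\le\frac{z+g}{m+g}.$$
Since $m_j\le m+g$, (6) follows. ∎

In particular $R_j(d_j+1)=0$, so every deadline is met. It remains to bound the total mass in a slot.

**Lemma 5.** In the sliding window model, the load of link $j$ is at most
$$\lambda_j=1+\sum_{v=1}^{\sigma_j}\frac1{K+v}+\frac{N_j}{K+\sigma_j}. \tag{7}$$

*Proof.* Fix a slot $t$ and write $\sigma=\sigma_j$. At most $K+\sigma+N_j$ messages are active on link $j$ in this slot, and their indices lie in $[t-T,t]$. Their masses in slot $t$ do not change if we delete all erasures outside $[t-T,t]$. So we may assume that each link $l$ has at most $N_l$ erasures altogether.

For $l<j$, give the $a$-th erasure of link $l$, in time order, the number $v=S_{l-1}+a$. Let $I_v$ be the set of messages it hits, and let $I_v$ be empty for unused numbers $v\le S_{j-1}$. If this erasure is in slot $u$ and hits $\mathbf s_i$, then $[i,u]$ has at most $K+S_{l-1}-1$ unerased slots and at most $a$ erased ones. Therefore
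$$|I_v|\le K+v-1 .$$

Let $\ell_i$ count the $v\in[1,S_{j-1}]$ with $i\notin I_v$. By Lemma 4, the mass of $\mathbf s_i$ is at most $f(\ell_i)$, where $f(\ell)=1/(K+\min\{\ell,\sigma\})$.

For $b\le\sigma$, the index $i$ belongs to at least $(b-\ell_i)_+$ of the sets $I_1,\dots,I_b$. Summing over the active messages,
$$\sum_i(b-\ell_i)_+\le\sum_{v=1}^b(K+v-1). \tag{8}$$
The function $f$ is convex, nonincreasing, and constant from $\sigma$ on. So on the nonnegative integers,
$$f(\ell)=f(\sigma)+\sum_{b=1}^\sigma\gamma_b(b-\ell)_+\qquad\text{with all }\gamma_b\ge0 .$$
Consider the list made of $K$ zeros, then $1,2,\dots,\sigma$, then $N_j$ further copies of $\sigma$. It has $K+\sigma+N_j$ entries and meets (8) with equality for every $b\le\sigma$. Hence $\sum_if(\ell_i)$ is at most the sum of $f$ over this list, which is (7). ∎

*Proof of Theorem 1.* The lower bounds are Lemma 2, and Theorem 2(a) combined with (4). By Lemmas 3–5, $1/C^{\rm sw}\le\max_j\lambda_j$ for every cap $c$. The cap $c=0$ gives $1+N/K$.

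Now take $c=N$. If $\sigma_j\le N_j$, then $\sigma_j=\min\{S_{j-1},N_j\}$ and
$$\lambda_j-\Lambda_j=1-\frac1K+\frac{\sigma_j}{K+\sigma_j}\le2-\frac1K .$$
If $\sigma_j>N_j$, then $\lambda_j\le2+\sum_{v=1}^N1/(K+v)$. A link with budget $N$ shows that $\Lambda\ge\sum_{v=0}^N1/(K+v)$. So again $\lambda_j\le\Lambda+2-1/K$. ∎

## IV. Long Chains

To follow the water-filling allocation, a relay must hold many later messages at the moment a late message becomes urgent. Flooding over a long enough stretch of links guarantees this, but it is expensive. We therefore flood only a small part of the stream on each stretch.

*Proof of Theorem 2(b).* Put $K'=K-k_0+1$. Choose a rational $\beta\le\nu(K',N)+\epsilon/3$ at which water-filling for $(K',N)$ succeeds. By (4), $\beta>1$. Choose positive integers in the following order:

- $\kappa$ with $1+N/\kappa\le\beta$, and $D=\kappa+N$;
- $V_2=D+K'+N$, then $V_1$ with $V_2/V_1\le\epsilon/3$, and $V=V_1+V_2$;
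- $Q$ with $(V+D+N)/Q\le\epsilon/3$.

Take $S^*\ge(Q+2)(V+D+N)$ for every $k_0\in[1,K]$. Then $T\ge S^*$, and the first $p$ links contain $Q$ disjoint stretches, each with total budget in $[V+D,\ V+D+N-1]$.

Cut each message into $Q$ equal parts and assign one stretch to each part. We describe the schedule of one part, treated as a message of mass 1. Let its stretch run from $r_q$ to $r_{q'}$, with budget $B=S_{q'}-S_q$.

Call $t-S_j-k_0+1$ the *local time* of slot $t$ at $r_j$. Message $i$ is due at the destination at local time $i+K'-1$.

**Before the stretch.** Use the schedule of Section III, with $k_0$ in place of $K$ and the cap that gives $\mu$. The load is at most $\mu$. Node $r_q$ holds message $i$ by slot $t_i=i+k_0-1+S_q$.

**On the stretch.** In every slot of $[t_i,t_i+B]$, each of $r_q,\dots,r_{q'-1}$ that holds message $i$ sends all of it. The load is at most $B+1\le V+D+N$. The message waits through at most $N_l$ erasures on link $l$. If it waits through $b_i\le B$ in total, it reaches $r_{q'}$ at local time $i-B+b_i\le i$. Call it *late* if $b_i>B-D$.

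We claim that if $i$ is late, every $i'\in[i,i+V-1]$ reaches $r_{q'}$ by local time $i$. Messages do not overtake each other. If $i$ and $i'$ cross some link in the same slot, they arrive together, and the claim holds. Otherwise $i'$ is ready at each link only after $i$ has crossed it, so they wait through disjoint sets of erasures. All these erasures lie in $[t_i,t_i+V+B]$, which has at most $T+1$ slots. Hence $b_i+b_{i'}\le B$ and $b_{i'}<D$. So $i'$ arrives before local time $i+V+D-B\le i$, as claimed.

**After the stretch.** Node $r_{q'}$ gives each message a start time $\tau$ and a *profile* $0\le a_1\le\dots\le a_m$ with sum 1. It records the choice in the label. A node is *on schedule* if, for every $u\le m$, it holds mass $a_1+\dots+a_u$ by its local time $\tau+u-1$.

A node $r_{j-1}$ that is on schedule sends $a_u$ at its local time $\tau+u-1$, and then $a_m$ in each of the next $N_j$ slots. All profiles below have $m+N\le T+1$. So at least $u$ of the first $u+N_j$ transmissions arrive, and their mass is at least $a_1+\dots+a_u$. Thus $r_j$ is on schedule too.

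Profiles are assigned in order of $i$, skipping messages that already belong to a batch.

- If $i$ is not late, it gets $\kappa$ equal masses and start time $i-D$. It occupies local times within $[i-D,i-1]$. Such messages together have load at most $1+N/\kappa\le\beta$.
- If $i$ is late, it opens a *batch* $[i,i+V-1]$, whose members all have start time $i$. For $v<V_1$, message $i+v$ gets the water-filling profile $(a_{K'+v,u})_{u\le K'+v}$. Each of the other $V_2$ messages gets $V_1$ equal masses. The batch has load at most $\beta+V_2/V_1$.

At local time $i-D$, node $r_{q'}$ knows whether $i$ is late and whether it lies in an earlier batch. The assignment is therefore causal. By the claim, $r_{q'}$ holds each message in full at its start time. Each profile ends by the message's due time, so all deadlines are met.

A batch opened by $i$ occupies only local times in $[i,\ i+V-D-1]$, since $V-D=V_1+K'+N$. Earlier messages have finished before this interval, and later ones start after it. So every link after the stretch has load at most $\beta+\epsilon/3$.

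On any link, at most one of the $Q$ parts is being flooded. The average load is thus at most $\max\{\mu,\beta+\epsilon/3\}+\epsilon/3$, and Lemma 3 finishes the proof. ∎

## V. A Network with Irrational Capacity

This section proves Theorem 3. Put
$$\delta=\frac{3-x^2}{19-2x-7x^2}=0.170695\ldots$$
The claim is that $1/C=2+\delta$. The polynomial $z^3+z^2+z-1$ has no rational root, so $1,x,x^2$ are linearly independent over $\mathbb Q$. Hence $\delta$ is irrational, while every code has a rational rate.

### A. Converse

Use the pattern of Lemma 1 with $j=2$, so that $Y_t$ is the relay's packet in slot $t$. Put $h_i(t)=H(Y_t\mid\mathbf s_0,\dots,\mathbf s_{i-1})$, which is nonincreasing in $i$.

By Lemma 1, each of $Y_1,Y_2,Y_3$ determines $\mathbf s_0$, and $Y_t$ is a function of $\mathbf s_0,\dots,\mathbf s_t$. For $i\ge1$, the messages before $\mathbf s_i$ determine $Y_1,\dots,Y_{i-1}$. Given those messages, any two of $Y_i,\dots,Y_{i+3}$ therefore determine $\mathbf s_i$. Subadditivity and the chain rule now give, for $1\le i\le a<b\le a+3$,
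$$h_i(a)+h_i(b)\ge\big(a+1-\max\{i,b-3\}\big)+h_{a+1}(b). \tag{9}$$

Define the weights
$$y_2=1,\quad y_3=2+x+2x^3,\quad y_4=1+x+x^3,\quad y_5=x^3,\quad y_t=x^{t-6}\ \ (t\ge6),$$
and let $\Phi_i=\sum_{t\ge\max\{i,2\}}y_th_i(t)$. Since $Y_2$ and $Y_3$ each determine $\mathbf s_0$,
$$\Phi_0\ge1+y_3+\Phi_1 .$$

From (9), used twice in the first line,
$$\begin{aligned}h_1(2)+h_1(3)+h_1(6)&\ge3+h_4(6),\\ h_1(3)+h_1(4)&\ge3+h_4(4),\\ h_1(3)+h_1(5)&\ge2+h_4(5).\end{aligned}$$
Add these with weights $1,y_4,y_5$, whose sum is $y_3$. This gives
$$\Phi_1\ge3+3y_4+2y_5+\Phi_4 .$$

For $i=4$ and for $i\ge7$ we have $y_i=y_{i+1}+y_{i+2}+y_{i+3}$. Add (9) with $a=i$ and weights $y_b$, for $b\in[i+1,i+3]$. For these $i$ we get
$$\Phi_i\ge y_i+\Phi_{i+1}.$$

Finally, (9) gives $h_5(5)+h_5(6)+h_5(9)\ge2+h_7(9)$, and $h_5(6)+h_5(b)\ge2+h_7(b)$ for $b=7,8$. Add these with weights $x^3,x,x^2$ to get
$$\Phi_5\ge2+\Phi_7 .$$

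Chain these bounds, using $\Phi_i\ge0$ and $1/(1-x)=(3+2x+x^2)/2$:
$$\Phi_0\ge11+5x+8x^3+\frac1{1-x}=\frac{41-4x-15x^2}2 .$$
On the other hand,
$$\Phi_0\le\beta\sum_ty_t=\beta\Big(4+2x+4x^3+\frac1{1-x}\Big)=\beta\,\frac{19-2x-7x^2}2 .$$
Hence $\beta\ge2+\delta$.

### B. Achievability

Messages before the start of the stream are zero. The source sends $(\mathbf s_t,\mathbf s_{t-1})$ in slot $t$. Until it sees an erasure, the relay sends $(\mathbf s_t,\ \mathbf s_{t-1}+\mathbf s_{t-3})$. Given the earlier messages, $\mathbf s_t$ is then recovered from any of the disjoint slot sets $\{t\}$, $\{t+1\}$ and $\{t+2,t+3\}$. Two erasures leave one of these intact.

Suppose link 1 erases a slot, and renumber time so that this is slot 0. From slot 1 on, the relay again knows every message generated so far. In slot 0 it sends $(\mathbf s_{-2},\ \mathbf s_{-1}+\mathbf s_{-3})$. In slots 1, 2 and 3 its packets include $\mathbf s_0$, $\mathbf s_0+\mathbf s_{-1}$ and $\mathbf s_0$, respectively.

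The messages with $t\le-3$ keep their recovery sets. The next three messages also have three disjoint recovery sets each:

- $\mathbf s_{-2}$ has $\{-2\},\{-1\},\{0\}$;
- $\mathbf s_{-1}$ has $\{-1\},\{0\},\{1,2\}$;
- $\mathbf s_0$ has $\{1\},\{2\},\{3\}$.

For the later messages, define $w_4=1-2\delta$, $w_5=4\delta$, $w_6=2-9\delta$, and
$$w_t=w_{t-1}+w_{t-2}+w_{t-3}-1-\delta\qquad(t\ge7). \tag{10}$$
Each row of the following table is sent with its own systematic MDS code. In a row that mixes two messages, the first slot carries only symbols of the earlier message.

| Data | Slots | Masses |
|---|---|---|
| $1-\delta$ of $\mathbf s_1$ and $1-\delta$ of $\mathbf s_2$ | 1, 2, 3, 4 | $1-\delta$ each |
| the other $\delta$ of $\mathbf s_1$ | 1, 2, 4 | $\delta$ each |
| the other $\delta$ of $\mathbf s_2$ | 2, 4, 5 | $\delta$ each |
| $\mathbf s_3$ | 3, 4, 5, 6 | $2\delta,w_4,w_4,w_4$ |
| $\mathbf s_4$ | 4, 5, 6, 7 | $2\delta,w_4,w_4,w_4$ |
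| $\mathbf s_5$ and $8\delta-1$ of $\mathbf s_6$ | 5, 6, 7, 8 | $w_5$ each |
| the other $2-8\delta$ of $\mathbf s_6$ | 6, 7, 8, 9 | $\delta,w_6,w_6,w_6$ |
| $\mathbf s_t$, $t\ge7$ | $t,\dots,t+3$ | $1-w_t,w_t,w_t,w_t$ |

Including the transmissions of $\mathbf s_0$, the total mass is 2 in slot 1 and $2+\delta$ in slots 2 through 6. By (10), it is also $2+\delta$ in every later slot. If $1/2\le w_t\le1$ for all $t\ge7$, then each row keeps at least the size of its data after any two erasures, and it ends by the relevant deadline.

To check this condition, put $v_t=w_t-(1+\delta)/2$ and $b=x+x^2$. Then $v_t=v_{t-1}+v_{t-2}+v_{t-3}$ for $t\ge7$, and
$$z^3-z^2-z-1=(z-1/x)(z^2+bz+x).$$
So $E_t=v_{t+2}+bv_{t+1}+xv_t$ satisfies $E_{t+1}=E_t/x$ for $t\ge4$. The choice of $\delta$ removes this growing mode:
$$2E_4=(3-19\delta)+b(7\delta-1)+x(1-5\delta)=3-x^2-\delta(19-2x-7x^2)=0 .$$
Hence $E_t=0$ for all $t\ge4$, which gives $v_{t+3}=(b^2-x)v_{t+1}+bx\,v_t$. These two coefficients are $0.160\ldots$ and $0.456\ldots$, so $|v_{t+3}|\le\max\{|v_{t+1}|,|v_t|\}$. The values
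$$v_7=\tfrac{3-17\delta}2,\qquad v_8=\tfrac{5-29\delta}2,\qquad v_9=\tfrac{11-65\delta}2$$
have modulus below $0.05$. Thus $0.53<w_t<0.64$ for all $t\ge7$.

A constant-size header states whether the current slot is negative, 0, 1, 2 or later. One of slots 0, 1, 2 gets through, so the destination knows the format of every packet it receives. Rounding the parts and masses to whole symbols adds $O(1)$ symbols per packet. Over a large enough field we obtain $n=(2+\delta)k+O(1)$, and letting $k\to\infty$ proves Theorem 3. ∎

## VI. Comparison with the Sliding Window Model

Theorems 1 and 2 cover both models, and (2) gives $1/C^{\rm sw}-1/C<2$. The two models are often treated as interchangeable [1], [3], [4]. With adaptive relays, their capacities can differ. The next proof couples the patterns on the two links, in the manner of [3].

**Proposition 1.** For $(T,N_1,N_2)=(3,1,2)$, we have $C^{\rm sw}\le5/11<C$.

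*Proof.* Let link 1 erase the slots congruent to 0 or 6 modulo 11, which is admissible. Let $E$ be the set of slots congruent to $0,2,3,6,7$ or $9$.

The messages before $\mathbf s_i$ determine all relay packets before slot $i$. They also determine the packet in slot $i$ when $i\equiv0,6$. Apart from such a slot, $[i,i+3]$ contains at most two slots of $E$, and the code must tolerate their erasure. By induction, the relay packets outside $E$ through slot $i+3$ determine $\mathbf s_0,\dots,\mathbf s_i$. These are five of every eleven packets, so the rate is at most $5/11=0.4545\ldots$. ∎

## VII. Concluding Remarks

With adaptive relays, the bandwidth that a path needs per message symbol is a harmonic sum, up to an additive constant that depends on none of the parameters. The order of the links matters. A link with budget $N$ costs $1+N/K$ when it comes first, and $\ln(1+N/K)+O(1)$ when the budgets before it add up to at least $N$.

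We have not determined the exact capacity of a general finite network, and Theorem 3 shows that it need not be rational. We also do not know whether the loss of $k_0-1$ slots in Theorem 2(b) is necessary at high rates. Our codes use long packets to make the headers negligible, and the best rates with short packets remain open.

## Appendix: Bounds on $\nu(K,N)$

**Derivation of (3).** In a successful run, $w_m\ge1/m$. Each step $m\in[K,K+N]$ takes $w_m$ from slot $K+N$. So $\beta\ge\sum_{m=K}^{K+N}1/m\ge\ln(1+N/K)$.

For the upper bound, take $N$ links of budget 1 followed by one link of budget $N$. With $c=N$, every load in (7) is at most $2+\sum_{v=1}^N1/(K+v)\le2+\ln(1+N/K)$. Now apply Lemma 3 and Theorem 2(a).

**Derivation of (4).** Let $W_t=\sum_{m=K}^tw_m$, with $W_t=0$ for $t<K$. Suppose the steps through $m$ succeed. Together they allocate $m-K+1+NW_m$. Slot $u\le m+N$ receives at most $\beta$, and also at most $W_m-W_{u-N-1}$. Use the first bound for $u\le s$ and the second for $u>s$. For every $s\in[0,m]$ this gives
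$$(m-s)W_m\ge m-K+1-s\beta+\sum_{t=s-N}^{m-1}W_t. \tag{11}$$
Equality holds when $s$ is the number of slots whose residual is below $w_m$ at the start of step $m$; this $s$ is less than $m$. Indeed, those slots are now exhausted, and no allocation to a later slot has been truncated.

*Lower bound.* Consider a run that never fails. Let $M=2(K+N-1)$ and $\kappa=M-N\ge K$. Choose $0<z<1$ with $z+z^2+\dots+z^M=\kappa$. Bernoulli's inequality gives
$$\kappa\ge M-(1-z)\frac{M(M+1)}2,\qquad\text{so}\qquad1-z\ge\frac{2N}{M(M+1)}.$$
Take $s=m-\kappa$ in (11), multiply by $z^m$, and sum over $m\ge\kappa$. The sums converge because $0\le W_m\le m$. After moving all the $W_t$ to the left, their coefficients vanish for $t\ge\kappa$ and are nonpositive otherwise. Hence
$$\sum_{s\ge0}z^s\big(\kappa-K+1-s(\beta-1)\big)\le0 .$$
Since $\kappa-K+1=M/2$,
$$\beta-1\ge\frac M2\cdot\frac{1-z}z\ge\frac N{M+1}=\frac N{2K+2N-1}.$$

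*Upper bound.* Let $N\le K$, $\kappa=2K-N$, $\beta=1+N/\kappa$ and $\overline W_t=(t+N)/\kappa$. We first check that $\overline W$ satisfies (11) for all $s\in[0,m]$. With $a=m-s+N$, the right side minus the left side, multiplied by $\kappa$, equals
$$(1-K)\kappa+2K(a-N)+N^2-\frac{a(a+1)}2 .$$
Over the integers this is largest at $a=2K$, where it equals $-(K-N)(N-1)\le0$.

Now suppose the steps before $m$ succeeded and $W_t\le\overline W_t$ for $-N\le t<m$. This holds for $m=K$. At the start of step $m$,
$$c_1+\dots+c_m=m\beta-(m-K)-\sum_{t=m-N}^{m-1}W_t .$$
By (11) for $\overline W$ with $s=m$, this is at least 1, so the step succeeds. Comparing the equality case of (11) for $W$ with the inequality for $\overline W$ at the same $s$ gives $W_m\le\overline W_m$. By induction no step fails, and $\nu(K,N)\le1+N/(2K-N)$. ∎

## References

[1] E. Domanovitz, A. Khisti, W.-T. Tan, X. Zhu and J. Apostolopoulos, "Streaming erasure codes over multi-hop relay network," arXiv:2006.05951, June 2020.

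[2] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu and J. Apostolopoulos, "Optimal streaming erasure codes over the three-node relay network," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1806.09768.

[3] G. K. Facenda, M. N. Krishnan, E. Domanovitz, S. L. Fong, A. Khisti, W.-T. Tan and J. Apostolopoulos, "Adaptive relaying for streaming erasure codes in a three node relay network," arXiv:2203.05102, 2022.

[4] M. A. Kaleem, G. K. Facenda and A. Khisti, "Subset adaptive relaying for streaming erasure codes," arXiv:2401.15056, 2024.

[5] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[6] A. Badr, A. Khisti, W.-T. Tan and J. Apostolopoulos, "Streaming codes for channels with burst and isolated erasures," in *Proc. IEEE INFOCOM*, 2013.

[7] D. Leong and T. Ho, "Erasure coding for real-time streaming," arXiv:1207.3582, 2012.

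[8] Ö. F. Tekin, S. Vyetrenko, T. Ho and H. Yao, "Erasure correction for nested receivers," in *Proc. Allerton Conf.*, 2011.

[9] J. R. Roche, R. W. Yeung and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[10] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[11] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, vol. 43, 1986.

[12] L.-S. Juhn and L.-M. Tseng, "Harmonic broadcasting for video-on-demand service," *IEEE Trans. Broadcasting*, vol. 43, 1997.

[13] S. Singhvi, Gayathri R. and P. V. Kumar, "Rate-optimal streaming codes over the three-node decode-and-forward relay network," arXiv:2207.04025, 2022.

[14] K. Wang, W. Ma, Z. Li and Y. Zhang, "Rate optimal streaming codes under an extended delay profile for three-node relay networks," arXiv:2611.18137, 2026.

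[15] K. Huang, X. Xie, C. Chen, W. Guan, X. Wang and J. Zhang, "On the stochastic analysis of random linear streaming codes in multi-hop relay networks," arXiv:2512.15049, 2025.
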